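# Learning of Probabilistic Grammars of Bounded Structural Ambiguity from a Noisy Teacher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Query learning algorithms for probabilistic context-free grammars (PCFGs) test linear relations between probabilities, and so they need exact answers. We allow every answer to a structured membership query an adversarial relative error, and show that the cost of learning is then governed by structural ambiguity. If each structured string has at most $k$ derivations, a deterministic algorithm learns to evaluate all structured strings up to a given size, to any relative accuracy. Its running time and the inverse of its noise tolerance are polynomials of degree $O(k)$, with no assumption on singular values or on separation between non-terminals. In particular, structurally unambiguous PCFGs are learnable in polynomial time under inverse-polynomial noise. If there are pseudorandom functions in $\mathbf{NC}^1$, the degree is optimal up to a constant factor. Under the same assumption, PCFGs of unbounded ambiguity cannot be learned efficiently under inverse-polynomial noise, even if all their non-zero probabilities are within a factor of two.

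## 1. Introduction

Learning context-free grammars from membership and equivalence queries is cryptographically hard [AK95]. Sakakibara showed that it becomes tractable when the queries concern *structured strings*, that is, derivation trees whose inner labels are erased [Sak90]. In the probabilistic version, a structured membership query (SMQ) returns the probability of a structured string, and a structured equivalence query (SEQ) returns a structured string on which the hypothesis is wrong. The algorithm $\mathbf M^*$ of [HO06], which extends [BBB+00], learns every PCFG in this setting as a multiplicity tree automaton. Fisman, Nitay and Ziv-Ukelson [FNZ23] gave an algorithm $\mathbf C^*$ that returns a grammar, under a structural unambiguity condition.

Both algorithms depend on exact answers. The first tests whether a row of a table is a linear combination of other rows, and the second whether it is a multiple of another row. An arbitrarily small perturbation defeats either test. The intended teacher, however, is a trained model that only approximates a grammar, and [FNZ23] ends by naming noise tolerance as the step needed for this application.

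Several robust methods are known. Weiss, Goldberg and Yahav add a tolerance to Angluin's algorithm for deterministic probabilistic word automata, and prove consistency and progress guarantees [WGY19]. Spectral methods apply to PCFGs, but their error depends on a smallest singular value, which can be exponentially small [CSC+14]. The error bound for cross interpolation of tensors involves a condition number raised to a logarithmic power [Sav14]. The closest results are those of Liu and Moitra [LM25] and of Golowich, Liu and Shetty [GLS25]. They learn distributions on *words* in total variation, with no conditioning assumption, when a matrix of probabilities or of logits has low rank.

One might expect low rank to suffice for trees as well. Under a standard cryptographic assumption it does not: there are PCFGs whose non-zero probabilities are all within a factor of two, and which cannot be learned even under superpolynomially small noise (Proposition 4.2).

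We show that the relevant parameter is the *structural ambiguity* $k$, the largest number of derivations of one structured string. With exact answers, $k$ has no effect on the complexity of $\mathbf M^*$. With noisy answers it determines the exponent. We give an algorithm whose running time and inverse noise tolerance are polynomials of degree $O(k)$ (Theorem 5.1). It is accurate on every structured string up to the size bound, including those of exponentially small probability. Conversely, an efficient learner needs nearly $n^k$ queries for grammars of size $n$ (Proposition 4.3). The hypothesis of our algorithm is an evaluation procedure rather than a grammar, and the lower bounds allow such hypotheses too.

The algorithm rests on two observations. First, under bounded ambiguity the log-probability is close to a function *all of whose low-degree powers* have low rank. Second, this lets us encode a value by the location of a narrow bump. Linear combinations amplify errors in the height of a bump by a polynomial factor, but errors in its location only by a constant factor. We pass only locations up the tree.

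The use of bounded linear combinations found by linear programming, with a potential argument bounding the size of the table, follows [GLS25]. The potential argument itself is the eluder dimension bound of [RV13].

## 2. Preliminaries

This section defines the grammars, the teacher, and the parts of trees on which the algorithm operates. We write $\log$ for $\log_2$.

### 2.1. Probabilistic Grammars

A *weighted grammar* has non-terminals $\mathcal V$, terminals $\Sigma$, a start symbol $S$, and rules $A\to X_1\cdots X_j$ with $j\ge1$, each with a positive weight. Its *size* is $|\mathcal V|+|\Sigma|$ plus the total length of the right-hand sides. It is a *PCFG* if the weights of the rules of each non-terminal sum to one.

The weight of a derivation tree is the product of the weights of its rules. Its *skeletal tree*, or structured string, is obtained by relabeling all inner nodes with "?". We write $\mathcal G(s)$ for the total weight of the derivations from $S$ with skeletal tree $s$. In a PCFG, $\mathcal G(s)\le 1$.

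A weighted grammar with finitely many derivations, of total weight $Z>0$, can be reweighted into a PCFG in which every derivation has its old weight divided by $Z$ [AMP99].

**Structural ambiguity.** A grammar is *structurally $k$-ambiguous* if every skeletal tree has at most $k$ derivations from $S$, and *structurally unambiguous* if this holds for $k=1$. In [FNZ23] structural unambiguity is identified with invertibility, the condition that no two rules share a right-hand side. That amounts to counting derivations from all non-terminals. Counting only those from $S$ gives a strictly larger class.

**Example 2.1.** The following PCFG is unambiguous:
$$S\to Aa\ [\tfrac12]\mid Bb\ [\tfrac12],\qquad A\to aA\ [\tfrac12]\mid a\ [\tfrac12],\qquad B\to aB\ [\tfrac13]\mid a\ [\tfrac23].$$
Both $A$ and $B$ derive $a^j$, with the same skeletal tree $t_j$. We have $\mathcal G(?(t_j,a))=2^{-j-1}$ and $\mathcal G(?(t_j,b))=3^{-j}$, so no two of the $t_j$ have co-linear rows in the Hankel matrix. The automata learned by $\mathbf C^*$ have finitely many co-linearity classes, and hence cannot represent $\mathcal G$.

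### 2.2. Noisy Teachers

Fix a *floor* $\tau\in(0,1]$. Numbers $a,b\ge0$ are *$\delta$-close* if
$$|\ln(a+\tau)-\ln(b+\tau)|\le\delta .$$
This is relative error above the floor, and it does not require the teacher to report exact zeros. Our bounds depend polynomially on $\log(1/\tau)$, so the floor may be exponentially small.

The learner is given $\Sigma$, bounds $n$ and $k$ on the size and structural ambiguity of the target $\mathcal G$, the floor $\tau$, an accuracy $\varepsilon\in(0,1]$, and a bound $L$. Only skeletal trees with at most $L$ nodes are considered. A *hypothesis* $h$ is a circuit that maps each of them to a non-negative rational. A *$\delta$-noisy teacher* answers two kinds of queries:

- $\mathrm{SMQ}(s)$ returns any rational that is $\delta$-close to $\mathcal G(s)$. The learner need only read its leading digits.
- $\mathrm{SEQ}(h)$ returns any $s$ for which $h(s)$ is not $\varepsilon$-close to $\mathcal G(s)$, or "yes" if there is none.

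The answers may be chosen adaptively. The learner's goal is to receive "yes".

Purely relative error is a special case. If all rule weights are at least $\theta$, take $\tau=\theta^L$ and $\varepsilon\le1/10$. After rounding values below $\tau/2$ to zero, an accepted hypothesis satisfies $|h(s)-\mathcal G(s)|\le3\varepsilon\,\mathcal G(s)$ for all $s$.

### 2.3. Contexts and Structured Trees

**Binary encoding.** We write $t_1\cdot t_2$ for the binary tree with subtrees $t_1$ and $t_2$. Skeletal trees are encoded as binary trees with leaves in $\Sigma\cup\{?\}$. A terminal encodes itself. If $t_i$ encodes $s_i$, then $?(s_1,\dots,s_j)$ is encoded by $(\cdots((?\cdot t_1)\cdot t_2)\cdots)\cdot t_j$. The encoding is injective and has one leaf for each node. From now on a *tree* is such a binary tree. Trees that encode nothing have probability zero, which the learner knows without asking.

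**Pieces.** A *context* is a tree in which exactly one leaf is the hole $\diamond$. A *piece* is a tree or a context, and its *size* is the number of leaves other than $\diamond$. The *sort* of a piece consists of its size and whether it has a hole. We use $2L$ sorts: trees of sizes $1,\dots,L$ and contexts of sizes $0,\dots,L-1$. Single leaves, including $\diamond$, are *atoms*.

Pieces are combined by joining, $p_1\cdot p_2$, when at most one has a hole, and by substitution, $p_1[p_2]$, when $p_1$ has a hole. We write $p_1\circ p_2$ for either operation.

**Environments.** An *environment* $e$ for a sort completes each piece $p$ of that sort to a tree $e[p]$ of size at most $L$. For trees it is a context $c$, and $e[p]=c[p]$. For contexts it is a pair $(c,t)$ of a context and a tree, and $e[p]=c[p[t]]$.

Suppose $e$ is an environment for $p_1\circ p_2$ and $b_i$ has the sort of $p_i$. Then $x\mapsto e[x\circ b_2]$ is an environment for $p_1$, and $x\mapsto e[b_1\circ x]$ is one for $p_2$. We denote them $e[\_\circ b_2]$ and $e[b_1\circ\_]$.

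**Rank.** A real function $f$ on trees has *rank at most $r$* if, for every sort, the Hankel matrix $(f(e[p]))_{p,e}$ has rank at most $r$. Rank is subadditive under sums and submultiplicative under pointwise products.

The next lemma is the usual balancing of expressions [Bre74].

**Lemma 2.2.** *Every piece of size $\ell\ge1$ is the value of an expression over atoms, of depth at most $1+4\log\ell$, that can be found in polynomial time.*

*Proof.* Pieces of size at most one need depth at most one. Let $\ell\ge2$. In a tree, take a lowest node with more than $\ell/2$ leaves below it. This writes the tree as $c[t_1\cdot t_2]$, with three parts of size at most $\ell/2$.

In a context, follow the path from the root to the hole, and stop at the first hanging subtree $t$ at which the accumulated size exceeds $\ell/2$. This writes the context as $c_1[t\cdot c_2]$ or $c_1[c_2\cdot t]$, where $c_1$ and $c_2$ have size at most $\ell/2$. Split $t$ as above unless it is an atom. In all cases, four levels suffice to halve the size. ∎

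## 3. From Bounded Ambiguity to Low-Rank Powers

Relative error becomes additive on a logarithmic scale. Let $Y=\lceil\log(2k/\tau)\rceil$, and define the *score* of $a\ge0$ by
$$\mathrm{sc}(a)=\frac14+\frac{\ln(1+a/\tau)}{2Y}.$$
Probabilities have scores in $[\frac14,\frac34]$. Two numbers are $\delta$-close exactly when their scores differ by at most $\delta/(2Y)$. The algorithm uses only the following property of the target.

**Proposition 3.1.** *Let $\mathcal G$ be a structurally $k$-ambiguous PCFG of size at most $n$. Let $0<\eta\le\frac14$ and $d=\lceil 4Y\ln(2k(4Y+2)^k/\eta)\rceil$. There is a function $g$ from trees to $[0,1]$ such that $|g(t)-\mathrm{sc}(\mathcal G(t))|\le\eta$ for all $t$, and for every $i\ge0$ the pointwise power $g^i$ has rank at most $(n^2(kdi+1))^k$.*

The proof uses two lemmas. For $x>0$, let $\mathcal G_x(t)$ be the sum of the $x$-th powers of the weights of the derivations of $t$.

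**Lemma 3.2.** *$\mathcal G_x$ has rank at most $n^2$.*

*Proof.* We define a weighted automaton on binary trees with at most $n$ states. Its states are the terminals, the non-terminals, and the pairs $(R,i)$ where $R$ is a rule $A\to X_1\cdots X_j$ and $0\le i<j$. We identify $(R,j)$ with $A$.

A terminal leaf receives itself as its state, and a leaf "?" may receive any $(R,0)$. A node whose children have states $(R,i-1)$ and $X_i$ may receive $(R,i)$. For $i=j$ this step weighs the $x$-th power of the weight of $R$. All other steps weigh one.

Runs with root state $S$ correspond bijectively to derivations, so their total weight on $t$ is $\mathcal G_x(t)$. Group the runs on $e[p]$ by the states at the root of $p$ and at its hole, if it has one. The weight of each group is a function of $p$ times a function of $e$. ∎

**Lemma 3.3.** *The function $\Phi(z)=\mathrm{sc}(z_1^Y+\dots+z_k^Y)$ is within $\eta$ on $[0,1]^k$ of a real symmetric polynomial of degree at most $d$ in each variable.*

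*Proof.* Let $\varrho=1+1/(2Y)$. Let $\mathcal E$ be the image of the annulus $1/\varrho\le|\omega|\le\varrho$ under $\omega\mapsto(2+\omega+\omega^{-1})/4$. It is a filled ellipse, all of whose points are within $(\varrho-1/\varrho)/4\le1/(4Y)$ of $[0,1]$.

Let $z\in\mathcal E$. If $|z|\le\frac12$, then $|z^Y|\le\tau/(2k)$. Otherwise $|\arg z|\le\pi/(4Y)$, so $z^Y$ has positive real part. In both cases $|z^Y|\le2$. Thus on $\mathcal E^k$ the quantity $1+\sum_j z_j^Y/\tau$ has real part at least $\frac12$ and modulus at most $2^{Y+1}$. It follows that $\Phi$ is analytic near $\mathcal E^k$ and that $|\Phi|\le2$ on $\mathcal E^k$.

If a function is analytic near $\mathcal E^k$ and bounded by $M$ on it, its Chebyshev expansion $\sum_\nu a_\nu\prod_jT_{\nu_j}(2z_j-1)$ satisfies $|a_\nu|\le2^kM\varrho^{-\nu_1-\dots-\nu_k}$. This is [Tre13, Theorem 8.1], applied in each variable. Discarding the terms in which some $\nu_j$ exceeds $d$ leaves a symmetric polynomial. Since $\sum_{j\ge0}\varrho^{-j}=2Y+1$ and $\ln\varrho\ge1/(4Y)$, the error is at most $2k(4Y+2)^k\varrho^{-d}\le\eta$. ∎

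*Proof of Proposition 3.1.* Let $z(t)\in[0,1]^k$ list the $Y$-th roots of the weights of the derivations of $t$, padded with zeros. Then $\mathrm{sc}(\mathcal G(t))=\Phi(z(t))$. Put $g(t)=P(z(t))$, where $P$ is the polynomial of Lemma 3.3. This gives the approximation, and hence $g(t)\in[0,1]$.

The polynomial $P^i$ is symmetric, of total degree at most $kdi$. It is therefore a linear combination of products of at most $k$ power sums $\pi_j=z_1^j+\dots+z_k^j$ with $1\le j\le kdi$. Indeed, $\pi_{j_1}\cdots\pi_{j_s}$ is a positive multiple of the monomial symmetric polynomial with exponents $j_1,\dots,j_s$, plus monomial symmetric polynomials of the same degree with fewer non-zero exponents. The claim follows by induction on $s\le k$.

There are at most $(kdi+1)^k$ such products. Since $\pi_j(z(t))=\mathcal G_{j/Y}(t)$, each has rank at most $n^{2k}$ by Lemma 3.2. ∎

## 4. Learning of Probabilistic Grammars under Noise

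Before giving the algorithm we show why it must use more than the rank of the target, and why its exponent must grow with $k$. Both results apply to randomized learners with success probability $2/3$.

**The assumption.** Throughout this section we assume a pseudorandom function family in $\mathbf{NC}^1$. This is a family $f_K:\{0,1\}^\lambda\to\{0,1\}$ with circuits of depth $O(\log\lambda)$, such that no probabilistic polynomial-time oracle algorithm distinguishes $f_K$, for a random key $K$, from a random function. Such families exist under the decisional Diffie–Hellman assumption [NR04].

By Barrington's theorem [Bar89], $f_K$ has a branching program of width five and polynomial length $\ell$. Reading one copy of the input per instruction gives a layered deterministic automaton $\mathcal A_K$ of width five with $\mathcal A_K(x^\ell)=f_K(x)$.

Repeating the input is a device from [PW90, KV94]. The difficulty is that queries with inconsistent copies expose the inside of $\mathcal A_K$. In the spirit of [AK95] we make these queries useless, here by hiding their effect in the noise.

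**Lemma 4.1.** *Let $\mathcal G_K$ be PCFGs, with $n$ and $L$ polynomial in $\lambda$. Suppose that from $\lambda$ alone one can compute in polynomial time a rational $a>0$, a list $X\subseteq\{0,1\}^\lambda$, and skeletal trees $s_x$ with*
$$\mathcal G_K(s_x)=a(1+f_K(x))\qquad(x\in X).$$
*Suppose also that $\delta$-noisy SMQ answers can be computed in polynomial time with at most $t\ge1$ calls to $f_K$. Take $\tau=a/10$ and $\varepsilon=1/10$. If a polynomial-time learner learns every $\mathcal G_K$ with $Q$ queries, then $(Q+1)(t+\log|X|)>|X|-2$ for all large $\lambda$.*

*Proof.* A hypothesis $h$ *guesses* $1$ at $x$ if $h(s_x)>3a/2$, and $0$ otherwise. If the guess differs from $f_K(x)$, then $s_x$ is a legal counterexample.

Given an oracle $f$, run the learner within its time and query bounds. Answer SMQs by the assumed procedure, and SEQs by some $s_x$ with a wrong guess. Accept as soon as a hypothesis guesses $f$ correctly on all of $X$. For $f=f_K$ we accept with probability at least $2/3$.

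Now let $f$ be random and fix the learner's coins. Each query has at most $2^t|X|$ possible answers, so at most $(2^t|X|)^{Q+1}$ hypotheses can arise. Each is correct on $X$ with probability $2^{-|X|}$. If the stated inequality fails, we accept with probability at most $1/4$. By pseudorandomness this happens for only finitely many $\lambda$. ∎

### 4.1. Trying to Rely on Rank Alone

A robust version of $\mathbf M^*$ would learn every bounded tree series of low rank from answers with inverse-polynomial additive error. The next proposition rules this out, since its series take values in $\{0\}\cup[1,2]$ after division by $a$.

**Proposition 4.2.** *There is $c>0$ such that no polynomial-time learner learns PCFGs of size $n$ to accuracy $1/10$ under noise $n^{-c\log n}$. This holds even if $L,\log(1/\tau)\le n$ and all non-zero probabilities lie in a known interval $[a,2a]$.*

*Proof.* Choose a prime $q\in[\lambda^2,2\lambda^2]$. For $\xi\in\mathbb Z_q$ and $x\in\{0,1\}^\lambda$, let $\chi_\xi(x)=\sum_ix_i\xi^{i-1}\bmod q$. The *agreement* of a list of strings is the fraction of seeds $\xi$ for which $\chi_\xi$ is constant on the list. It is $1$ if the strings are equal, and less than $1/\lambda$ otherwise.

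We define *gadgets*, each with a label, a value and a test.

- A gadget of height $0$ is a list of $\ell$ strings in $\{0,1\}^\lambda$. Its label is the first string, its value is the output of $\mathcal A_K$ on the concatenation, and its test is the whole list.
- A gadget of height $j\ge1$ is a label $z\in\{0,1\}^\lambda$ followed by three gadgets of height $j-1$. Its value is the majority of their values. Its test is the list of $z$ and their three labels.

Let $\omega(T)$ be the product of the agreements of all tests in $T$, at all heights. For a gadget $T$ of height $J=\lceil\log\lambda\rceil$ and a bit $y$, put
$$W(T,y)=1+\omega(T)\cdot[\,y=\mathrm{value}(T)\,].$$

*The grammar.* A non-terminal $(j,\xi,u,v)$ generates, with weight $\omega(T)$, each gadget $T$ of height $j$ and value $v$ whose label has hash $u$ under $\xi$. Each of its rules has weight $1/q$ and chooses a seed $\xi'$ and a hash $u'$.

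For $j\ge1$ the rule also chooses bits $v_1,v_2,v_3$ with majority $v$. It then generates a label with hashes $u$ and $u'$ under $\xi$ and $\xi'$, followed by the non-terminals $(j-1,\xi',u',v_i)$. For $j=0$ it generates the lists of value $v$ whose first string has hash $u$ under $\xi$ and all of whose strings have hash $u'$ under $\xi'$. Labels and lists are generated by right-linear rules that simulate deterministic automata of polynomial size.

The start symbol has a rule of weight one to $(J,0,u,y)\,y$ for every $u$ and $y$. A second grammar with the same skeletal trees supplies the summand $1$. The total weight $Z=\sum_T(2+\omega(T))$ does not depend on $K$. It can be computed by dynamic programming, with $\mathcal A_K$ replaced by a constant automaton. Normalizing gives $\mathcal G_K=W/Z$. Take $a=1/Z$, and let $s_x$ have $y=1$ and all its strings equal to $x$. The size of the grammar, $L$, and $\log Z$ are polynomial in $\lambda$.

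*Answering queries.* Call a test *faulty* if its strings are not all equal. If $T$ has more than $J$ faulty tests, then $\omega(T)\le\lambda^{-J-1}$, and the answer $1/Z$ has noise at most $\lambda^{-\log\lambda}$.

Otherwise we answer exactly. We claim that the value of a gadget of height $j$ with at most $j$ faulty tests can be computed with $3^j$ calls to $f_K$. A gadget with no faulty test consists of copies of its label $z$ and has value $f_K(z)$, which covers $j=0$. Let $j\ge1$. If every child has at most $j-1$ faulty tests, we recurse. If not, one child contains all the faulty tests. The other two are then fault-free and share the label $z$ of their parent, so the majority is $f_K(z)$.

Skeletal trees of any other form have probability zero. Thus Lemma 4.1 applies with $t=3^J$, which is polynomial in $\lambda$. Given a polynomial-time learner, a sufficiently long polynomial list $X$ yields a contradiction. ∎

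### 4.2. Focusing on Bounded Structural Ambiguity

The grammars above have one derivation for each successful choice of seeds, so they are highly ambiguous. For bounded ambiguity we obtain a quantitative bound.

**Proposition 4.3.** *For every $k\ge1$ and $\mu>0$ there is $\mu'>0$ such that no polynomial-time learner learns right-linear structurally $k$-ambiguous PCFGs of size $n$ to accuracy $1/10$ with $n^{k-\mu}$ queries. This holds even under noise $2^{-n^{\mu'}}$ and with $L,\log(1/\tau)\le n^\mu$.*

*Proof.* Let $b=\lceil c\log\lambda\rceil$ for a constant $c$ chosen below. Let $X=\{0,1\}^{kb}$, padded with zeros when used as input to $f_K$, and hard-wire the padding into $\mathcal A_K$. Divide a string of $X$ into $k$ fields of $b$ bits. For $w\in X^\ell$, let $v(w)$ be the number of fields that are not the same in all $\ell$ strings. For a final bit $y$, put
$$W(wy)=v(w)+2^{-\lambda}\bigl(1+[\,y=\mathcal A_K(w)\,]\bigr).$$

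Each field is checked by a layered deterministic automaton of width $2^b+1$. Run the first of these in product with $\mathcal A_K$. Then $W$ is a sum of $k$ deterministic weighted automata, so it has a right-linear structurally $k$-ambiguous grammar. Its total weight $Z$ is explicit and does not depend on $K$. Let $\mathcal G_K=W/Z$ and $a=2^{-\lambda}/Z$, and let $s_x$ be the skeletal tree of $x^\ell1$.

If $v(w)\ge1$, the answer $v(w)/Z$ has noise at most $2^{1-\lambda}$. If $v(w)=0$, one call to $f_K$ gives the exact answer. Lemma 4.1 yields $(Q+1)(1+kb)>2^{kb}-2$.

There is a constant $c_1$, independent of $c$, such that for large $\lambda$ the grammar has size at most $n:=2^b\lambda^{c_1}$ and $L,\log(1/\tau)\le\lambda^{c_1}$. Hence $Q\ge n^k/\lambda^{kc_1+1}$ for large $\lambda$. Choosing $c>(kc_1+1)/\mu$ gives $Q>n^{k-\mu}$ and $\lambda^{c_1}\le n^\mu$. Finally, $n$ is polynomial in $\lambda$, so the noise is at most $2^{-n^{\mu'}}$ for some $\mu'>0$. ∎

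## 5. The Learning Algorithm

We now give the matching upper bound. Let $\Lambda=nkL\log(2/\tau)/\varepsilon$.

**Theorem 5.1.** *There are an absolute constant $c$ and a deterministic algorithm with the following property. For every structurally $k$-ambiguous PCFG of size at most $n$, and every $\delta$-noisy teacher for it with $\delta\le\Lambda^{-ck}$, the algorithm halts in time $\Lambda^{ck}$. It returns a hypothesis that is $\varepsilon$-close to the target on every skeletal tree with at most $L$ nodes.*

We describe the algorithm, illustrate it in §5.1, and prove the theorem in §5.2.

**Parameters.** We may assume that $1/\varepsilon$ is an integer. For an integer constant $c_0$, put
$$\varepsilon_0=\frac{\varepsilon}{8Y},\qquad\gamma=\frac{\varepsilon_0}{10L^8},\qquad m=\lceil\Lambda\rceil^{c_0k},\qquad D=\frac{5\lceil\log m\rceil}{\gamma^2},\qquad N=D+1 .$$
Let $g$ and $d$ be given by Proposition 3.1 with $\eta=m^{-10}/4$. The powers $g^0,\dots,g^D$ have rank at most $r=(n^2(kdD+1))^k$.

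Both $D$ and $d$ are at most $c_0\Lambda^{O(1)}$. Hence $256(Nr)^3\le\Lambda^{O(k\log c_0)}$, with absolute implied constants. We fix $c_0$ so large that
$$m\ge256(Nr)^3, \tag{5.1}$$
and we assume $\delta\le m^{-10}/2$.

The algorithm asks about each tree at most once. Let $F(t)$ be the score of the answer, rounded to $O(\log m)$ bits with error at most $m^{-10}/4$. For the analysis, put $F(t)=\mathrm{sc}(\mathcal G(t))$ on trees that are never queried. Then $F$ takes values in $[0,1]$, and
$$|F(t)-\mathrm{sc}(\mathcal G(t))|\le m^{-10},\qquad|F(t)-g(t)|\le m^{-10}. \tag{5.2}$$

**Bumps.** Let $I=\{0,\frac1D,\dots,1\}$, a grid of $N$ points. For $u\in I$ and $x\in[0,1]$, let $\varphi_u(x)$ be the probability that $D$ tosses of a coin of bias $x$ give $uD$ heads. These are the Bernstein polynomials of degree $D$. They are non-negative and sum to one. By Hoeffding's inequality and by coupling the tosses, respectively,
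$$\sum_{u:\,|u-x|\ge\gamma}\varphi_u(x)\le2e^{-2D\gamma^2}\le m^{-8},\qquad|\varphi_u(x)-\varphi_u(y)|\le D|x-y|. \tag{5.3}$$
For a tree $t$ we abbreviate $\varphi_u(F(t))$ to $\varphi_u(t)$.

**The observation table.** For each sort the algorithm stores a set $B$ of pieces and a set $E$ of environments. The sort will always be clear from the piece under discussion. Initially $B=\emptyset$, while $E=\{\diamond\}$ for sorts of trees and $E=\emptyset$ for sorts of contexts. The table holds $F(e[p])$ for every stored $e$ and every $p$ of its sort that is an atom, a stored piece, or a combination of two stored pieces.

**Estimates and surrogates.** An *estimate* of a piece $p$ is a vector $x\in[0,1]^E$. It is *$\rho$-accurate* if $|x_e-F(e[p])|\le\rho$ for all $e\in E$. For $\alpha\in\mathbb R^B$, arbitrary environments $e,e'$, and $u,v\in I$, define
$$M_\alpha(e,u;e',v)=\sum_{b\in B}\alpha_b\,\varphi_u(e[b])\,\varphi_v(e'[b]).$$
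We call $\alpha$ a *surrogate* for $(x,\rho)$ if it satisfies the following conditions:

- **(S1)** $\sum_b|\alpha_b|\le m$ and $\sum_b\alpha_b\ge\frac12$.
- **(S2)** $|M_\alpha(e,u;e',v)|\le2m^{-7}$ for all $e,e'\in E$ and $u,v\in I$ with $|u-x_e|\ge\rho+\gamma$.

A surrogate is thus a signed mixture of stored pieces whose bumps cancel everywhere except near the estimated values. Finding one is a linear program.

A surrogate for $p$ may misbehave in environments that are not stored. A *violation* for $(p,\alpha,\rho)$ is a tuple $(e,u;e',v)$, with arbitrary environments, such that
$$|u-F(e[p])|\ge2\rho+3\gamma\qquad\text{and}\qquad|M_\alpha(e,u;e',v)|>m^{-4}.$$

Let $H=\lfloor1+4\log L\rfloor$, $\rho_0=0$ and $\rho_{j+1}=4\rho_j+7\gamma$. Then $\rho_H\le\frac73\gamma4^H<\varepsilon_0$.

**Algorithm 1: Evaluate$(t)$.** This procedure reads the table and asks no queries.

1. Compute the expression for $t$ from Lemma 2.2. Give its root level $H$, and give the children of a node of level $j+1$ level $j$. Visit the nodes bottom-up, computing an estimate at each.
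2. At an atom $p$, set $x_e=F(e[p])$ for all $e\in E$.
3. At a node $p_1\circ p_2$ of level $j+1$, find surrogates $\alpha$ and $\beta$ for the estimates of $p_1$ and $p_2$, with $\rho=\rho_j$. If either does not exist, return $0$. Otherwise, for each $e\in E$, let $x_e$ be the least $u\in I$ that maximizes
$$\nu_u=\sum_{b_1,b_2}\alpha_{b_1}\beta_{b_2}\,\varphi_u(e[b_1\circ b_2]). \tag{5.4}$$
4. Return the coordinate $x_\diamond$ of the estimate at the root.

**Algorithm 2: Refine$(t)$.** Repeat Evaluate$(t)$, checking each estimate by SMQs as soon as it is computed. Stop at the first of the following events.

- **(a)** The estimate of a child $p_i$ has no surrogate. Add $p_i$ to $B$.
- **(b)** The estimate at a node of level $j+1$ is not $\rho_{j+1}$-accurate. Find a violation for one of its children, with $\rho=\rho_j$, among the candidates listed in Lemma 5.2. Add its two environments to the set $E$ of that child's sort.

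**Algorithm 3: Learn.** Repeat the following steps.

1. Fill in the table using SMQs.
2. Let $h(t)$ be obtained by clipping Evaluate$(t)$ to $[\frac14,\frac34]$ and applying $\mathrm{sc}^{-1}$, with a rounding error of at most $\varepsilon_0$ in the score.
3. Ask $\mathrm{SEQ}(h)$. If the answer is "yes", return $h$. Otherwise call Refine on the counterexample.

### 5.1. Running Example

Let $L=2$, and consider trees with leaves $a$ and $b$. Suppose $F=\frac34$ on $a\cdot a$ and $b\cdot b$, and $F=\frac14$ elsewhere. Only the sort of single letters matters. At first its set $B$ is empty, so Evaluate returns $0$ on all trees of size two. The counterexample $a\cdot a$ causes event (a), and $a$ is stored.

The environment $\diamond$ does not separate the letters, so $a$ now serves as a surrogate for both. Evaluate returns about $\frac34$ on all trees of size two, and the counterexample $a\cdot b$ causes event (b). In the environment $a\cdot\diamond$, the letter $b$ has value $\frac14$ but its surrogate has a bump at $\frac34$. This is a violation, and $a\cdot\diamond$ is stored.

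Now $b$ has no surrogate, and the next counterexample adds it to $B$. Condition (S2) then forces each surrogate to give negligible weight to the wrong letter, and the hypothesis is accepted.

### 5.2. Correctness Proof

We first show that Refine always extends the table, and then that the table cannot be extended too often. The first lemma says that, without violations, an error grows only by a constant factor at each level, although the coefficients may be as large as $m$.

**Lemma 5.2.** *Let $p=p_1\circ p_2$, let $\alpha$ and $\beta$ satisfy (S1), and let $x_e$ maximize (5.4). If $|x_e-F(e[p])|\ge4\rho+7\gamma$, then one of the following holds:*

1. *$(p_1,\alpha,\rho)$ has a violation in which both environments are $e[\_\circ b_2]$, for a stored $b_2$.*
2. *$(p_2,\beta,\rho)$ has a violation with environments $e[p_1\circ\_]$ and $e[b_1\circ\_]$, for a stored $b_1$.*

*Proof.* Assume that neither holds, and let $y=F(e[p])$. By (S1), $\sum_u\nu_u\ge\frac14$, so the largest $\nu_u$ is at least $1/(4N)$. It suffices to show that $\nu_u<1/(4N)$ whenever $|u-y|\ge4\rho+7\gamma$.

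Fix such a $u$. Let $O=\{w\in I:|w-y|\ge2\rho+3\gamma\}$, and put
$$\psi(b_2)=\sum_{w\in O}\varphi_w(e[p_1\circ b_2]),\qquad\sigma(b_2)=\sum_{b_1}\alpha_{b_1}\varphi_u(e[b_1\circ b_2]).$$
Then $0\le\psi\le1$, $|\sigma|\le m$, and
$$\nu_u=\sum_{b_2}\beta_{b_2}\psi(b_2)\sigma(b_2)+\sum_{b_2}\beta_{b_2}(1-\psi(b_2))\sigma(b_2).$$

The first sum equals
$$\sum_{b_1}\alpha_{b_1}\sum_{w\in O}M_\beta\bigl(e[p_1\circ\_],w;\ e[b_1\circ\_],u\bigr).$$
The environment $e[p_1\circ\_]$ gives $p_2$ the value $y$. Since (2) fails, every $M_\beta$ in this sum has absolute value at most $m^{-4}$. So the first sum is at most $Nm^{-3}$.

For the second sum, fix $b_2$ and write $e_1=e[\_\circ b_2]$ and $y'=F(e_1[p_1])$. There are two cases.

- If $|y'-y|\ge2\rho+4\gamma$, every $w\notin O$ is at distance at least $\gamma$ from $y'$. By (5.3), $1-\psi(b_2)\le m^{-8}$.
- Otherwise $|u-y'|\ge2\rho+3\gamma$. We have $\sigma(b_2)=\sum_vM_\alpha(e_1,u;e_1,v)$, and since (1) fails, $|\sigma(b_2)|\le Nm^{-4}$.

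In both cases $|(1-\psi(b_2))\sigma(b_2)|\le Nm^{-4}$, so the second sum is also at most $Nm^{-3}$. By (5.1), $\nu_u\le2Nm^{-3}<1/(4N)$. ∎

**Lemma 5.3.** *Every counterexample causes event (a) or (b), and in case (b) a violation is found. In both cases the child concerned has an accurate estimate for its level.*

*Proof.* On a counterexample $t$, the scores of $h(t)$ and $\mathcal G(t)$ differ by more than $4\varepsilon_0$. Clipping cannot increase the distance to the true score. By (5.2), therefore,
$$|\mathrm{Evaluate}(t)-F(t)|>3\varepsilon_0-m^{-10}>\varepsilon_0>\rho_H.$$
So either the evaluation stopped for lack of a surrogate, or some estimate is inaccurate. Estimates of atoms are exact, and all estimates preceding the first event are accurate. In case (b), Lemma 5.2 supplies the violation. ∎

To bound the number of events we use the fact that an almost triangular matrix has large rank. This is the determinant argument of [RV13].

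**Lemma 5.4.** *Let $m\ge256$. Let $A$ be an $m\times m$ matrix with $A_{ss}=1$, with $|A_{sj}|\le1/m$ for $j<s$, and with all entries at most $m^7$ in absolute value. Every matrix $A'$ within $1/m$ of $A$ in each entry has rank at least $m/36$.*

*Proof.* Let $a_1,\dots,a_m$ be the columns of $A'$, and put $V_s=\frac4m\mathrm{Id}+\sum_{j<s}a_ja_j^{\mathsf T}$. Then $(V_s)_{ss}\le8/m$. By the Cauchy–Schwarz inequality,
$$\tfrac12\le(A'_{ss})^2\le(V_s)_{ss}\cdot a_s^{\mathsf T}V_s^{-1}a_s .$$
Hence $\det V_{s+1}/\det V_s=1+a_s^{\mathsf T}V_s^{-1}a_s\ge m/16\ge\sqrt m$.

If $A'$ has rank $R$, then $A'A'^{\mathsf T}$ has $R$ non-zero eigenvalues. Each is at most its trace, which is at most $4m^{16}$. Therefore
$$m^{m/2}\le\frac{\det V_{m+1}}{\det V_1}=\det\bigl(\mathrm{Id}+\tfrac m4A'A'^{\mathsf T}\bigr)\le(1+m^{17})^R\le m^{18R}.\qquad∎$$

Fix a sort. Let $U$ be the span of the functions $p\mapsto g(e[p])^i$, over all environments $e$ and all $0\le i\le D$. Let $U'$ be the span of the functions $e\mapsto g(e[p])^i$, over all pieces $p$ and all $0\le i\le D$. Both have dimension at most $Nr$. Since $\varphi_u$ has degree $D$, the expression $\varphi_u(g(e[p]))$ lies in $U$ as a function of $p$ and in $U'$ as a function of $e$.

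**Lemma 5.5.** *For each sort, event (a) occurs fewer than $m$ times.*

*Proof.* Suppose that it adds $p_1,\dots,p_m$, in this order. Consider the moment when $p_s$ is added, and let $x$ be its $\rho$-accurate estimate. For any piece $p$ of the sort, let $\Psi_s(p)$ be the vector whose coordinates are $1$ and all products $\varphi_u(e[p])\varphi_v(e'[p])$ with $e,e'$ stored at that moment.

If $|u-x_e|\ge\rho+\gamma$, then $\varphi_u(e[p_s])\le m^{-8}$ by (5.3). So any $\alpha$ with
$$\|\alpha\|_1\le m\qquad\text{and}\qquad\Bigl\|\Psi_s(p_s)-\sum_{j<s}\alpha_j\Psi_s(p_j)\Bigr\|_\infty\le m^{-7}$$
would be a surrogate. As there is none, $\Psi_s(p_s)$ lies outside the compact convex set of vectors within $m^{-7}$ of such a combination. A separating hyperplane gives a vector $z_s$ with $\|z_s\|_1=1$ and
$$z_s\cdot\Psi_s(p_s)>m^{-7}+m\max_{j<s}|z_s\cdot\Psi_s(p_j)|,$$
where an empty maximum is zero. Thus the matrix
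$$A_{sj}=\frac{z_s\cdot\Psi_s(p_j)}{z_s\cdot\Psi_s(p_s)}$$
satisfies the conditions of Lemma 5.4.

Form $A'$ by replacing $F$ with $g$ in the numerators. By (5.2) and (5.3), each entry changes by at most $2Dm^{-10}\cdot m^7\le1/m$. Each row of $A'$, as a function of $p_j$, is a linear combination of products of two members of $U$. So $A'$ has rank at most $(Nr)^2$, which is less than $m/36$ by (5.1). This contradicts Lemma 5.4. ∎

**Lemma 5.6.** *For each sort, event (b) adds environments fewer than $m$ times.*

*Proof.* Suppose that it does so $m$ times. The $s$-th addition comes from a violation $(e_s,u_s;e'_s,v_s)$ for some $(p_s,\alpha_s,\rho)$. Here $\alpha_s$ is a surrogate for a $\rho$-accurate estimate $x$ of $p_s$, and both $x$ and $\rho$ depend on $s$.

Choose $w_s\in I$ with $\varphi_{w_s}(e_s[p_s])\ge1/N$. By (5.3), $w_s$ is within $\gamma$ of $F(e_s[p_s])$, so $|u_s-w_s|\ge2\rho+2\gamma$. Define
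$$C_s(e,e')=\varphi_{w_s}(e[p_s])\cdot M_{\alpha_s}(e,u_s;e',v_s).$$
Then $|C_s|\le m$ everywhere, and $|C_s(e_s,e'_s)|>m^{-4}/N\ge m^{-5}$.

We claim that $|C_s(e,e')|\le2m^{-7}$ if $e$ and $e'$ were stored before the $s$-th addition. If $|w_s-F(e[p_s])|\ge\gamma$, the first factor is at most $m^{-8}$ and the second has absolute value at most $m$. Otherwise $|w_s-x_e|\le\rho+\gamma$, so $|u_s-x_e|\ge\rho+\gamma$, and (S2) bounds the second factor. This proves the claim. Hence the matrix
$$A_{sj}=\frac{C_s(e_j,e'_j)}{C_s(e_s,e'_s)}$$
satisfies the conditions of Lemma 5.4.

Form $A'$ by replacing $F$ with $g$ in the numerators, keeping the coefficients $\alpha_s$. Each entry changes by at most $3Dm^{-10}\cdot m\cdot m^5\le1/m$. Each row of $A'$ is a linear combination of functions $f_1(e_j)f_2(e_j)f_3(e'_j)$ with $f_1,f_2,f_3\in U'$. So $A'$ has rank at most $(Nr)^3<m/36$, contradicting Lemma 5.4. ∎

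*Proof of Theorem 5.1.* There are $2L$ sorts. By Lemmas 5.3, 5.5 and 5.6, the teacher answers "yes" within $4Lm$ SEQs. Throughout the run $|B|<m$ and $|E|<2m$ for every sort, so the table has size polynomial in $m$.

The linear programs have polynomially many constraints, with rational coefficients of polynomial bit length. Bit lengths do not grow during an evaluation, because every coordinate of an estimate is a grid point or a table entry. With a fixed deterministic polynomial-time solver, Evaluate therefore runs in time $m^{O(1)}$, and $h$ can be written as a circuit within that time. Refine examines at most $2mN^2$ candidate violations, each with polynomially many SMQs.

The total time and the inverse of the permitted noise $m^{-10}/2$ are both $m^{O(1)}=\Lambda^{O(k)}$. ∎

## 6. Discussion

In [FNZ23] structural unambiguity serves to keep the learned weights non-negative. Our results show that it also makes learning robust. For each fixed $k$, structurally $k$-ambiguous PCFGs are learnable in polynomial time under inverse-polynomial noise. If there are pseudorandom functions in $\mathbf{NC}^1$, the exponent must grow linearly with $k$, and no bound on the rank can replace the bound on ambiguity.

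The teacher need not know a grammar. It may be any black box that is uniformly close to one, since Refine needs only a tree on which Evaluate differs from the box's own score by more than $\varepsilon_0$. Equivalence queries can therefore be replaced by random tests against the box, as in [Ang87]. This gives a PAC guarantee under any distribution on structured strings.

Three limitations remain. The exponents are large, and we have not tried to reduce them. The permitted noise decreases with the size bound $L$. Finally, the hypothesis evaluates probabilities but does not list rules, and it would be useful to know for which targets rules can be recovered from a noisy teacher.
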